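# A Short Proof of Superconvergence for Convex Elliptic Optimal Control Problems with Nonnegative Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Fu, Liu, Dai and Wei showed that the piecewise constant approximation of a nonnegative optimal control lies within $O(h_U^{3/2}+h^2)$ of the $L^2$-projection of the exact control. They assume a convex domain, a smooth strongly convex cost, two Lipschitz conditions at the solution, and an $O(h_U)$ bound on the measure of the elements cut by the free boundary. We give a short proof, which compares the mean of a scalar function of the co-state with the same function of the mean. We make explicit two conditions that the original proof uses tacitly, regularity of the coefficients and a mapping property of the control operator $B$, and show that the estimate can fail without the second. If the co-state $p$ satisfies $B^*p\in H^2$, as it does for $B=I$, the two Lipschitz conditions and the measure bound can be dropped. In that case we also derive the recovery estimators, with suitable patches, for the control on quasi-uniform meshes and for $H^3$ states and co-states on uniform meshes.

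*Mathematics subject classification:* 49J20, 65N30.

*Key words:* Convex optimal control, Piecewise constant controls, Projection formula, Superconvergence, Recovery estimators.

## 1. Introduction

Piecewise constants are the simplest discretization of a control subject to pointwise bounds, and their $L^2$-error is of first order (see, e.g., [6]). The discrete control is much closer, however, to certain piecewise constant representatives of the exact control (see, e.g., [3, 5, 9, 10, 12]). This superconvergence allows local postprocessing to raise the accuracy, and it underlies the recovery type error estimators of [3, 10].

We consider the problem

$$\min_{u\in K}\Big\{g(y)+\int_{\Omega_U}j(u)\Big\},\qquad K=\{v\in L^2(\Omega_U):v\ge0\},\tag{1.1}$$

$$-\operatorname{div}(A\nabla y)+a_0y=f+Bu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.2}$$

where $\Omega$ and $\Omega_U$ are bounded Lipschitz polytopes in $\mathbb R^n$, $n\le3$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|\cdot\|_m$ for the $H^m$-norm, and $\|\cdot\|_\omega$ for the $L^2$-norm on a subset $\omega$. Constants $C$ may depend on the data and the exact solution, but not on the mesh sizes $h$ and $h_U$ of the state and the control.

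Let $u_h$ be the discrete control and $\pi$ the elementwise mean. The main theorem of Chen, Fu, Liu, Dai and Wei [3, Theorem 3.1], on which their other estimates rest, is

$$\|u_h-\pi u\|\le C\big(h_U^{3/2}+h^2\big),\tag{1.3}$$

under the conditions recalled in Theorem 3.1 below. Their proof follows Li, Liu and Yan [10]. It combines two variational inequalities, introduces an auxiliary state and co-state, and estimates five terms, with two bounds taken from [10]. The shortest proof known to us is that of Li, Liu and Yin [9, Lemma 3], written for a discontinuous Galerkin method. It reduces the splitting to three terms and quotes the bounds for two of them. Both proofs use $u\in W^{1,\infty}$.

We start instead from the formulas $u=\Phi(q)$ and $u_h=\Phi(\pi q_h)$. Here $\Phi$ is a monotone function of one real variable, and $q,q_h$ are determined by the co-states. Monotonicity reduces (1.3) to a bound for

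$$\Phi(\pi q)-\pi\Phi(q),$$

which does not involve the discrete solution and is controlled by one scalar inequality on each element. The splitting of the variational inequalities disappears, and so do the absorption by Young's inequality, the Taylor remainder in $j'''$ with its $L^4$-estimate, and the Lipschitz regularity of $u$. The only estimates quoted are $H^2$-regularity, the Aubin–Nitsche estimate and Poincaré's inequality.

Several ingredients are known. Comparing $u_h$ with a piecewise constant function that satisfies the pointwise optimality condition is the idea of Meyer and Rösch [12], who use values at centroids for a quadratic cost; see also [5]. Our use of the convexity of $g$ is standard and is the same as in [9]. The minimum in (3.2) is the natural residual of complementarity theory [15], and the $O(h_U)$ bound for a Lipschitz multiplier on cut elements appears, for example, in [8]. Lemma 4.1 is close to the Besov regularity of positive parts studied in [1, 14, 16]. We have not seen it used to remove the measure condition that is assumed in [3, 5, 9, 12].

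Section 2 fixes the assumptions and the discretization, and Section 3 proves (1.3). Section 4 treats the case $B^*p\in H^2$ and the recovery estimators. Section 5 explains by examples why conditions on $B$ are needed, and Section 6 concludes.

## 2. Finite Element Approximation of the Control Problem

The following assumptions hold throughout Sections 2–4.

* **(A1)** $\Omega$ is convex, $f\in L^2(\Omega)$ and $0\le a_0\in L^\infty(\Omega)$. The matrix $A$ is symmetric, uniformly positive definite and Lipschitz.
* **(A2)** Both functionals in (1.1) are continuously differentiable on $L^2$ and bounded below. The functional $g$ is convex with Lipschitz derivative, and $j:\mathbb R\to\mathbb R$ is smooth with $j''\ge\kappa>0$.
* **(A3)** $B:L^2(\Omega_U)\to L^2(\Omega)$ is linear and bounded, and $B^*$ maps $H^2(\Omega)\cap H_0^1(\Omega)$ boundedly into $H^1(\Omega_U)$.

**Remark 2.1.** Two of these conditions are not listed in [3]. Lipschitz continuity of $A$ is the usual condition for the $H^2$-regularity used there. The property of $B^*$ is needed for [3, (3.10)], and Example 1 shows that (1.3) is false for general bounded $B$. It holds for multiplication by a Lipschitz function, the form of $B$ adopted later in [3], and for extension by zero from a subdomain. A similar condition is [9, Assumption 5]. We do not need the assumptions of [3] that $g$ is strongly convex, that $j'''$ is bounded, or that $h_U\le Ch$.

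Let $T^h$ and $T_U^h$ be shape-regular conforming simplicial meshes of $\Omega$ and $\Omega_U$, of sizes $h,h_U\le1$. Let $V^h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on $T^h$. Let $U^h$ be the space of piecewise constants on $T_U^h$, and put $K^h=K\cap U^h$. The elementwise mean $\pi$ is the $L^2$-projection onto $U^h$.

Let $a(y,v)=(A\nabla y,\nabla v)+(a_0y,v)$. Denote by $S$ and $S_h$ the solution operators of this form in $H^1_0(\Omega)$ and $V^h$. They are self-adjoint on $L^2(\Omega)$ and uniformly bounded from $L^2$ to $H^1$. We use the standard estimates (see [4, 7])

$$\|Sv\|_2\le C\|v\|,\qquad \|(S-S_h)v\|\le Ch^2\|v\|,\qquad \|v-\pi v\|\le Ch_U\|v\|_1.\tag{2.1}$$

The solutions of (1.1)–(1.2) and of its Galerkin approximation are characterized by the usual optimality systems (see [11]):

$$y=S(f+Bu),\quad p=Sg'(y),\quad (j'(u)+B^*p,v-u)\ge0\quad\forall v\in K,\tag{2.2}$$

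$$y_h=S_h(f+Bu_h),\quad p_h=S_hg'(y_h),\quad (j'(u_h)+B^*p_h,v-u_h)\ge0\quad\forall v\in K^h.\tag{2.3}$$

Put

$$q=-B^*p,\qquad q_h=-B^*p_h,\qquad \lambda=j'(u)-q,\qquad \Phi=\max\{0,(j')^{-1}\}.$$

The function $\Phi$ is nonnegative, nondecreasing and $\kappa^{-1}$-Lipschitz, and $\Phi(j'(t))=t$ for $t\ge0$. Since $K$ is the positive cone, the inequality in (2.2) says that $\lambda\ge0$ and $\lambda u=0$. Thus $q=j'(u)$ where $u>0$, and $q\le j'(0)$ where $u=0$. The same reasoning applies to (2.3) on each element, so

$$u=\Phi(q),\qquad u_h=\Phi(\pi q_h).\tag{2.4}$$

By (2.1) and (A3), $q$ and hence $u$ belong to $H^1(\Omega_U)$. Therefore $(u-\pi u,v)=(u-\pi u,v-\pi v)\le Ch_U^2\|v\|_1$. Taking $v=B^*S\psi$ with arbitrary $\psi\in L^2(\Omega)$ gives

$$\|SB(u-\pi u)\|\le Ch_U^2.\tag{2.5}$$

Finally, let $\Omega_U^b$ be the union of the elements of $T_U^h$ on which neither $u>0$ a.e. nor $u=0$ a.e.

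## 3. Superconvergence Analysis

**Theorem 3.1.** *Let (A1)–(A3) hold. Suppose that $\lambda=j'(u)+B^*p$ and $j''(u)$ belong to $W^{1,\infty}(\Omega_U)$, and that $\operatorname{meas}(\Omega_U^b)\le Ch_U$. Then*

$$\|u_h-\pi u\|\le C\big(h_U^{3/2}+h^2\big).\tag{3.1}$$

*Proof.* We show that both $\pi u$ and $u_h$ are close to $w=\Phi(\pi q)$.

*Step 1: $w$ is close to $\pi u$.* Write $\pi q=j'(\pi u)-\pi\lambda+\gamma$, where $\gamma=\pi j'(u)-j'(\pi u)$. Since $\pi\lambda\ge0$, the value $\Phi(j'(\pi u)-\pi\lambda)$ lies in $[0,\pi u]$ and is within $\pi\lambda/\kappa$ of $\pi u$. Hence

$$\kappa|w-\pi u|\le\min\{\kappa\,\pi u,\ \pi\lambda\}+|\gamma|.\tag{3.2}$$

Because $\lambda u=0$, the minimum vanishes outside $\Omega_U^b$. On an element of $\Omega_U^b$ the Lipschitz function $\lambda$ has a zero, so $\pi\lambda\le Ch_U$ there. The minimum therefore has $L^2$-norm at most $Ch_U^{3/2}$.

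On an element $\tau$, the mean value theorem and $\pi(u-\pi u)=0$ give

$$\gamma=\pi\big[(j''(\theta)-j''(\pi u))(u-\pi u)\big],$$

with $\theta(x)$ between $u(x)$ and $\pi u$. The essential range of $u\in H^1(\tau)$ is an interval, since truncating $u$ to a gap would give a nonconstant function with zero gradient. It thus contains $\pi u$ and $\theta(x)$ for a.e. $x$, and

$$|\gamma|\le\operatorname{osc}_\tau\big(j''(u)\big)\,\pi|u-\pi u|\quad\text{on }\tau.\tag{3.3}$$

So $\|\gamma\|\le Ch_U^2$, and (3.2) yields

$$\|w-\pi u\|\le Ch_U^{3/2}.\tag{3.4}$$

*Step 2: $u_h$ is close to $w$.* Let $e=u_h-w$ and $\tilde y=S_h(f+Bw)$, so that $S_hBe=y_h-\tilde y$. Then

$$\kappa\|e\|^2\le(\pi q_h-\pi q,e)=(p-p_h,Be)\le\big(Sg'(y)-S_hg'(\tilde y),Be\big).$$

The first inequality holds because $\Phi$ is nondecreasing and $\kappa^{-1}$-Lipschitz. The second is the convexity inequality $(g'(y_h)-g'(\tilde y),y_h-\tilde y)\ge0$. By (2.1) and the Lipschitz continuity of $g'$, we get $\|e\|\le C(h^2+\|y-\tilde y\|)$. Since

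$$y-\tilde y=(S-S_h)(f+B\pi u)+SB(u-\pi u)+S_hB(\pi u-w),$$

(2.1) and (2.5) give

$$\|u_h-w\|\le C\big(h^2+h_U^2+\|w-\pi u\|\big).\tag{3.5}$$

Together, (3.4) and (3.5) prove (3.1). □

**Remark 3.1.** The computations in [3] use $K^h=K\cap U^h$, but the proof there allows any closed convex $K^h$ with $\pi u\in K^h\subset K\cap U^h$. The bounds above cover this case too. For $e=u_h-\pi u$, (2.3) gives

$$\kappa\|e\|^2\le(q_h-j'(\pi u),e)=(p-p_h,Be)+(\gamma-\pi\lambda,e).$$

The first term is at most $C(h^2+h_U^2)\|e\|$, by Step 2 with $\pi u$ in place of $w$. The second is at most $Ch_U^{3/2}\|e\|$ by Step 1, since $e\,\pi\lambda\ge0$ outside $\Omega_U^b$.

The estimate passes to the elliptic projections $\hat y_h=S_h(f+Bu)$ and $\hat p_h=S_hg'(y)$, with no further condition on the meshes.

**Corollary 3.1.** *If (A1)–(A3) and (3.1) hold, then*

$$\|\hat y_h-y_h\|_1+\|\hat p_h-p_h\|_1\le C\big(h_U^{3/2}+h^2\big).\tag{3.6}$$

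*Proof.* Put $r=B(u-\pi u)$. By Galerkin orthogonality, (2.1) and (2.5),

$$a(S_hr,S_hr)\le a(Sr,Sr)=(r,Sr)\le Ch_U^3.$$

With (3.1), this bounds $\hat y_h-y_h=S_hr+S_hB(\pi u-u_h)$ in $H^1$. Then $\|\hat p_h-p_h\|_1\le C\|y-y_h\|\le C(h^2+\|\hat y_h-y_h\|)$. □

## 4. Recovery and A Posteriori Error Estimates

The proof of the main theorem is now complete, and we turn to recovery. Approximating $u$ to order $3/2$ requires more smoothness than Theorem 3.1 assumes, as Example 2 shows. We use the condition $B^*p\in H^2(\Omega_U)$, which is automatic when $B$ is the identity or extension by zero. The following lemma then replaces all assumptions on the free boundary. We write $\phi_\pm=\max\{\pm\phi,0\}$.

**Lemma 4.1.** *Let $\phi\in H^2(\Omega_U)$. Let a family of measurable sets $\omega\subset\Omega_U$ have uniformly bounded overlap, with $\operatorname{diam}\omega\le Ch_U$ and $(\operatorname{diam}\omega)^n\le C|\omega|$. Then*

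$$\sum_\omega\min\{\|\phi_+\|_\omega^2,\|\phi_-\|_\omega^2\}\le Ch_U^3\|\phi\|_2^2.\tag{4.1}$$

*Proof.* Extend $\phi$ boundedly to $H^2(\mathbb R^n)$, and let $\chi$ be the indicator function of $\{\phi>0\}$. For $\xi\in\mathbb R^n$, put $Dv=v(\cdot+\xi)-v$ and $d=D\phi$. Wherever $D\chi\ne0$, it equals the sign of $d$. Summation by parts and the inequality $\big|s|s|-t|t|\big|\le(|s|+|t|)|s-t|$ give

$$\int_{\{D\chi\ne0\}}d^2=\int d|d|\,D\chi=-\int D(d|d|)\,\chi(\cdot+\xi)\le2\|d\|\,\|Dd\|\le C|\xi|^3\|\phi\|_2^2.\tag{4.2}$$

For a given $\omega$, let $P=\omega\cap\{\phi>0\}$ and $N=\omega\setminus P$. Then

$$\min\{\|\phi_+\|_\omega^2,\|\phi_-\|_\omega^2\}\le\frac{|N|\,\|\phi_+\|_\omega^2+|P|\,\|\phi_-\|_\omega^2}{|\omega|}\le C\int_P\int_N\frac{|\phi(x)-\phi(x')|^2}{|x-x'|^n}\,dx'\,dx.$$

Sum over $\omega$, substitute $x'=x+\xi$, and apply (4.2). The sum is at most $C\|\phi\|_2^2\int_{|\xi|\le Ch_U}|\xi|^{3-n}\,d\xi$, which gives (4.1). □

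**Theorem 4.1.** *Let (A1)–(A3) hold, and let $B^*p\in H^2(\Omega_U)$. Then (3.1) and (3.6) hold with no assumption on $\lambda$, $j''(u)$ or $\Omega_U^b$.*

*Proof.* For $n\le3$ we have $H^2\subset C^{0,1/2}\cap W^{1,4}$, so $\phi=(j')^{-1}(q)$ belongs to $H^2$ by the chain rule. Moreover,

$$u=\phi_+,\qquad 0\le\lambda=j'(\phi_+)-j'(\phi)\le C\phi_-.$$

Lemma 4.1, applied to the elements of $T_U^h$, bounds the $L^2$-norm of the minimum in (3.2) by $Ch_U^{3/2}$. Since $j''(u)\in C^{0,1/2}$, (3.3) gives $\|\gamma\|\le Ch_U^{3/2}$. Thus (3.4) holds. Step 2 used only (A1)–(A3), so (3.1) and then (3.6) follow. □

We now take the least-squares recovery operators of [3, 10] on quasi-uniform meshes. For each node $z$, choose a patch $\omega_z$ of elements within distance $Ch_U$ of $z$. Let $\sigma_z$ be the affine function minimizing $\sum_{\tau\subset\omega_z}\big(\int_\tau(\sigma_z-v)\big)^2$. Then $R_hv$ is the continuous piecewise linear function with nodal values $\sigma_z(z)$.

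We require the fits to be uniformly well posed, meaning that $\|\sigma\|_{\omega_z}\le C\|\pi\sigma\|_{\omega_z}$ for affine $\sigma$. This gives $|\sigma_z(z)|\le Ch_U^{-n/2}\|v\|_{\omega_z}$, and so

$$R_h\pi=R_h,\qquad R_h\sigma=\sigma\ \text{ for affine }\sigma,\qquad \|R_hv\|_\tau\le C\|v\|_{\omega_\tau}.\tag{4.3}$$

Here $\omega_\tau\supset\tau$ is the intersection of $\Omega_U$ with a ball of radius $Ch_U$. The gradient recovery $G_hv$ is the same construction on $T^h$, applied to each component of $\nabla v$. In particular, $\|G_hv\|\le C\|v\|_1$.

For the gradients we quote a classical result on the Dirichlet problem without control [2, 13]. Call $T^h$ *uniform* if it is quasi-uniform and the elements around each interior edge are arranged symmetrically about its midpoint. On such meshes, under (A1), the elliptic projection $\hat v_h$ and the nodal interpolant $v_I$ of any $v\in H^3(\Omega)\cap H_0^1(\Omega)$ satisfy

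$$\|\hat v_h-v_I\|_1\le Ch^2\|v\|_3.\tag{4.4}$$

We use it under the following condition.

* **(G)** $T^h$ is uniform, $y,p\in H^3(\Omega)$, and the patches are chosen so that $G_h\sigma_I=\nabla\sigma$ for every quadratic polynomial $\sigma$.

On a uniform planar mesh, the last requirement is met if each patch is the hexagon around an interior node. Indeed, the six element means of $\nabla(\sigma_I-\sigma)$ are equal up to alternating signs, and so are orthogonal to the means of affine functions.

**Theorem 4.2.** *Let the conditions of Theorem 4.1 hold, and let $T_U^h$ be quasi-uniform, with patches as above. Then*

$$\|R_hu_h-u\|\le C\big(h_U^{3/2}+h^2\big).\tag{4.5}$$

*If (G) also holds, then*

$$\|G_hy_h-\nabla y\|+\|G_hp_h-\nabla p\|\le C\big(h_U^{3/2}+h^2\big).\tag{4.6}$$

*Proof.* With $\phi$ as in Theorem 4.1, apply (4.3) to each of the representations $u=\phi_+$ and $u=\phi+\phi_-$. This gives

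$$\|u-R_hu\|_\tau\le C\min\{\|\phi_+\|_{\omega_\tau},\|\phi_-\|_{\omega_\tau}\}+\|\phi-R_h\phi\|_\tau.$$

By (4.3) and the Bramble–Hilbert lemma [4], $\|\phi-R_h\phi\|\le Ch_U^2$. Lemma 4.1 therefore yields $\|u-R_hu\|\le Ch_U^{3/2}$. Since $R_hu_h-R_hu=R_h(u_h-\pi u)$, (4.5) follows from (3.1).

For the state,

$$\|G_hy_h-\nabla y\|\le C\|y_h-\hat y_h\|_1+C\|\hat y_h-y_I\|_1+\|G_hy_I-\nabla y\|.$$

The first two terms are bounded by (3.6) and (4.4). The third is $O(h^2)$ by (G) and the Bramble–Hilbert lemma. The co-state is treated in the same way. □

The proof of (4.6) uses only (3.6) and (G), so (4.6) also holds under (G) and the conditions of Theorem 3.1.

**Theorem 4.3.** *Under the conditions of Theorem 4.2, including (G) for the last two relations,*

$$\|R_hu_h-u_h\|=\|u-u_h\|+O(h_U^{3/2}+h^2),$$

$$\|G_hy_h-\nabla y_h\|=\|\nabla(y-y_h)\|+O(h_U^{3/2}+h^2),$$

$$\|G_hp_h-\nabla p_h\|=\|\nabla(p-p_h)\|+O(h_U^{3/2}+h^2).$$

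*In each relation the ratio of the estimator to the error tends to $1$, provided that $h_U^{3/2}+h^2$ divided by that error tends to $0$.*

*Proof.* By the triangle inequality, each estimator differs from the corresponding error by at most the recovery error in (4.5) or (4.6). □

## 5. Examples

Let $\Omega=\Omega_U=(0,1)^2$, $A=I$ and $a_0=0$, and use successive uniform refinements of one mesh, with $h_U=h$. Let $\varphi_1>0$ and $\varphi_2$ be orthonormal eigenfunctions of $S$, with $S\varphi_i=\mu_i\varphi_i$. Take

$$j(t)=\tfrac12t^2,\qquad g(v)=\tfrac12\|v-\varphi_1/\mu_1\|^2.$$

If $B^*\varphi_1>0$ and $f=-BB^*\varphi_1$, the solution of (2.2) is $y=0$, $p=-\varphi_1$, $u=B^*\varphi_1$. Then $\lambda=0$, $j''(u)=1$ and $\Omega_U^b=\emptyset$.

**Example 1.** *Boundedness of $B$ does not suffice for (3.1).* For $0\ne\psi\in L^2(\Omega)$, put

$$Bv=(v,1+x_1)\varphi_1+(v,\psi)\varphi_2.$$

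Then $u=1+x_1$, so $\rho_h=u-\pi u$ is independent of $\psi$ and has norm of exact order $h$.

Suppose that (3.1) holds. The inverse inequality gives $\|u_h-\pi u\|_{L^\infty}\to0$, so $u_h>0$ for small $h$. By (2.4), $u_h-\pi u=\pi B^*(p-p_h)$. By (2.1) and (3.1), $p-p_h=S^2B\rho_h+O(h^{3/2})$ in $L^2$. Since $B\rho_h=\|\rho_h\|^2\varphi_1+(\rho_h,\psi)\varphi_2$, we obtain

$$u_h-\pi u=\mu_2^2(\rho_h,\psi)\,\pi\psi+O(h^{3/2}).$$

As $\pi\psi\to\psi\ne0$, this forces $(\rho_h,\psi)=O(h^{3/2})$. If that held for every $\psi$, the uniform boundedness principle would give $\|\rho_h\|=O(h^{3/2})$, which is false. Hence (3.1) fails for some $\psi$.

**Example 2.** *The conditions of Theorem 3.1 do not suffice for (4.5).* Let $B$ be multiplication by a Lipschitz function $\alpha\ge1$ with $\alpha\notin H^{5/4}_{\rm loc}(\Omega)$. All conditions of Theorem 3.1 hold, and $u=\alpha\varphi_1\notin H^{5/4}(\Omega)$.

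If (4.5) held, the inverse inequality would bound the differences of consecutive recovered controls by $Ch^{1/4}$ in $H^{5/4}$. Summing over the refinements would give $u\in H^{5/4}(\Omega)$, a contradiction. Thus [3, Theorem 4.1] needs an additional smoothness assumption, such as the one in Section 4.

## 6. Conclusions

Under (A1)–(A3), the distance from $u_h$ to $\pi u$ is controlled, up to second order terms, by the single quantity $\Phi(\pi q)-\pi\Phi(q)$. Inequality (3.2) shows that this quantity is $O(h_U^{3/2})$ in $L^2$, either under the Lipschitz and measure conditions of [3] or whenever $B^*p\in H^2$. The argument uses the linearity of the state equation and the bound $j''\ge\kappa>0$. Like the theory in [3], it does not cover the quartic costs or the semilinear equation tested numerically there.

## References

[1] G. Bourdaud and Y. Meyer, Fonctions qui opèrent sur les espaces de Sobolev, *J. Funct. Anal.*, **97** (1991), 351-360.

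[2] J. Brandts and M. Křížek, Gradient superconvergence on uniform simplicial partitions of polytopes, *IMA J. Numer. Anal.*, **23** (2003), 489-505.

[3] Y. Chen, Y. Fu, H. Liu, Y. Dai and H. Wei, Recovery a posteriori error estimates for general convex elliptic optimal control problems subject to pointwise control constraints, *J. Comput. Math.*, **27** (2009), 543-560.

[4] P.G. Ciarlet, The Finite Element Method for Elliptic Problems, North-Holland, Amsterdam, 1978.

[5] J. Droniou, N. Nataraj and D. Shylaja, The gradient discretisation method for optimal control problems, with super-convergence for non-conforming finite elements and mixed-hybrid mimetic finite differences, arXiv:1608.01726.

[6] R.S. Falk, Approximation of a class of optimal control problems with order of convergence estimates, *J. Math. Anal. Appl.*, **44** (1973), 28-47.

[7] P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, Boston, 1985.

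[8] N. Jork, Finite element error analysis of affine optimal control problems, arXiv:2304.04882.

[9] R. Li, H. Liu and J. Yin, A reconstructed discontinuous approximation for distributed elliptic control problems, arXiv:2512.08353.

[10] R. Li, W.B. Liu and N. Yan, A posteriori error estimates of recovery type for distributed convex optimal control problems, *J. Sci. Comput.*, **33** (2007), 155-182.

[11] J.L. Lions, Optimal Control of Systems Governed by Partial Differential Equations, Springer, Berlin, 1971.

[12] C. Meyer and A. Rösch, Superconvergence properties of optimal control problems, *SIAM J. Control Optim.*, **43** (2004), 970-985.

[13] L.A. Oganesyan and L.A. Rukhovets, Study of the rate of convergence of variational difference schemes for second-order elliptic equations in a two-dimensional field with a smooth boundary, *USSR Comput. Math. Math. Phys.*, **9** (1969), 158-183.

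[14] P. Oswald, On the boundedness of the mapping $f\to|f|$ in Besov spaces, *Comment. Math. Univ. Carolin.*, **33** (1992), 57-66.

[15] J.-S. Pang, A posteriori error bounds for the linearly-constrained variational inequality problem, *Math. Oper. Res.*, **12** (1987), 474-484.

[16] G. Savaré, On the regularity of the positive part of functions, *Nonlinear Anal.*, **27** (1996), 1055-1074.
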